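# A short proof of semilocal convergence for an inexact Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the semilocal convergence theorem of Argyros and Uko for Newton's method with quadratically small perturbations, applied to a Banach space operator with Lipschitz derivative. One identity and one induction with constant ratios replace their recurrent relations, and their bound on the first derivative is not needed. When the bound β for the initial inverse derivative is 1, which scaling always achieves, we obtain their theorem exactly as printed. For general β the printed statement is false. We give counterexamples and prove the statement with two factors of β corrected.

**AMS (MOS) Subject Classification Codes:** 65J15, 47J25, 49M15

**Key Words:** Inexact Newton method, semilocal convergence, Banach space, Lipschitz condition.

## 1. Introduction

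Consider the equation

$$F(x)=0, \tag{1.1}$$

where $F$ is a Fréchet differentiable map from an open convex subset $D$ of a Banach space $X$ into a Banach space $Y$. The inexact Newton method (INM) of Argyros [1] follows each Newton step by a perturbation $z_n\in X$:

$$y_n=x_n-J_nF(x_n),\qquad x_{n+1}=y_n-z_n,\qquad J_n=F'(x_n)^{-1}. \tag{1.2}$$

Argyros and Hilout [2] studied INM by means of recurrent functions. Argyros and Uko [3, Theorem 1] then treated perturbations of size $O(\|J_n\|\|y_n-x_n\|^2)$, with $F'$ Lipschitz and bounded. They used recurrent relations, a technique familiar from the study of Chebyshev's method [4, 7].

Other error models have also been analyzed. Ferreira and Svaiter simplified the proof of Kantorovich's theorem using invariant regions built from a majorant function [5], and extended that approach to a fixed relative residual tolerance [6]. Ramos, Gameiro and Nolasco [9] allow errors bounded by a small constant. Their criterion requires the Kantorovich parameter to be below $1/6$, whereas the threshold in [3] exceeds $1/3$.

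Our simplification is to linearize $F$ at both $x_n$ and $x_{n+1}$, and to evaluate the two linearizations at the same point $y_n$. The perturbation then appears as $F'(x_{n+1})z_n$, and the next inverse $J_{n+1}$ cancels the derivative exactly. This removes the bound on $F'$ and the four-term constant built from it in [3]. We also dispense with the auxiliary scalar sequence of [3], since two geometric progressions suffice. The remaining ingredients are not new. Controlling the product $\|J_n\|\|y_n-x_n\|$ is Kantorovich's idea (see [8]), the functions $f,g$ below are taken from [3], and the uniqueness argument is the standard one, also used there.

The constants in [3] are not consistently normalized. For instance, $\eta$ bounds $\|F(x_0)\|$ in the statement, but bounds $\|J_0F(x_0)\|$ in the proof and in the example. We therefore state the theorem under the three inequalities that the opening estimates of that proof use: $\|y_0-x_0\|\le\eta$, $b\beta\eta\le a$ and $L\beta\eta\le a$. The threshold and the formulas for both radii are those of [3].

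Section 2 contains the theorem and its complete proof. Section 3 recovers the formulation of [3], shows why it needs correction, and revisits its integral equation.

## 2. Semilocal convergence analysis of INM

We write $U(x,r)$ for an open ball and $\bar U(x,r)$ for a closed ball. Put

$$f(t)=\frac{2}{2-2t-t^2},\qquad g(t)=t(1+t^2),$$

and let $\tau_2\approx0.334375$ be the least positive solution of $f(t)^2g(t)=1$. On $[0,\sqrt3-1)$ the function $f^2g$ is continuous, starts at $0$ and tends to infinity. Hence $\tau_2<\sqrt3-1$, and on $(0,\tau_2)$ we have $f>1$ and $f^2g<1$.

We need two elementary facts. The first is the Banach lemma [8]: if $A,B$ are bounded linear operators, $A$ is invertible and $\|A^{-1}\|\|B-A\|\le\kappa<1$, then $B$ is invertible and $\|B^{-1}\|\le\|A^{-1}\|/(1-\kappa)$. The second is that, if $F'$ is $L$-Lipschitz and $u,v,w\in D$, then

$$\|F(v)-F(u)-F'(w)(v-u)\|\le\frac L2\bigl(\|u-w\|+\|v-w\|\bigr)\|v-u\|. \tag{2.1}$$

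Indeed, the vector on the left is $\int_0^1[F'(u+t(v-u))-F'(w)](v-u)\,dt$, and the bracket has norm at most $L(1-t)\|u-w\|+Lt\|v-w\|$.

**Theorem 1.** *Let $F$ be as in Section 1, and let $F'(x_0)$ be invertible at a point $x_0\in D$. Assume that, for constants $\beta,\eta,a>0$ and $b,L\ge0$,*

$$\|J_0\|\le\beta,\qquad \|J_0F(x_0)\|\le\eta, \tag{2.2}$$

$$\|F'(x)-F'(y)\|\le L\|x-y\|\quad(x,y\in D), \tag{2.3}$$

$$\|z_n\|\le\frac b2\|J_n\|\|y_n-x_n\|^2\quad\text{whenever } y_n \text{ is defined}, \tag{2.4}$$

$$\beta\eta\max\{b,L\}\le a<\tau_2, \tag{2.5}$$

$$U(x_0,\tau)\subseteq D,\qquad\text{where}\quad \tau=\frac{\eta(1+a/2)}{1-f(a)g(a)}. \tag{2.6}$$

*Then INM is well defined, all $x_n$ and $y_n$ lie in $U(x_0,\tau)$, and $x_n$ converges to a solution $x^*\in U(x_0,\tau)$ of (1.1). Moreover $L\beta\tau<1$, and $x^*$ is the only solution in $U(x_0,\frac{2}{L\beta}-\tau)\cap D$. (For $L=0$ this set is understood to be $D$.)*

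*Proof.* Set

$$p=f(a),\qquad q=pa\Bigl(1+\frac{a^2}{8}\Bigr),\qquad r=\frac{\eta(1+a/2)}{1-q}.$$

Then $q<f(a)g(a)<1/p<1$, so $pq<1$ and $0<r<\tau$. Write $d_n=\|y_n-x_n\|$. We show by induction that $x_n$ and $J_n$ exist and that

$$\|x_n-x_0\|\le r(1-q^n),\qquad \|J_n\|\le\beta p^n,\qquad d_n\le\eta q^n. \tag{2.7}$$

For $n=0$ this is (2.2). Assume it for some $n$. Since $pq<1$, conditions (2.4) and (2.5) give

$$L\|J_n\|d_n\le a,\qquad \|z_n\|\le\frac a2d_n. \tag{2.8}$$

Thus $y_n$ and $x_{n+1}$ are within $(1+a/2)d_n\le r(1-q)q^n$ of $x_n$. They are therefore within $r(1-q^{n+1})$ of $x_0$, and so belong to $D$. Next,

$$\|J_n\|\|F'(x_{n+1})-F'(x_n)\|\le a(1+a/2)=1-1/p.$$

By the Banach lemma, $J_{n+1}$ exists and $\|J_{n+1}\|\le p\|J_n\|\le\beta p^{n+1}$.

Let $R(u,v)=F(v)-F(u)-F'(u)(v-u)$, so that $\|R(u,v)\|\le\frac L2\|v-u\|^2$ by (2.1). By (1.2),

$$R(x_n,y_n)=F(y_n)=F(x_{n+1})+F'(x_{n+1})z_n+R(x_{n+1},y_n).$$

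Applying $J_{n+1}$ gives the key identity

$$y_{n+1}-x_{n+1}=z_n+J_{n+1}\bigl[R(x_{n+1},y_n)-R(x_n,y_n)\bigr]. \tag{2.9}$$

From (2.8) and $p>1$ we obtain

$$d_{n+1}\le\|z_n\|+\frac{pL}{2}\|J_n\|\bigl(\|z_n\|^2+d_n^2\bigr)\le\Bigl[\frac a2+\frac{pa}{2}\Bigl(1+\frac{a^2}{4}\Bigr)\Bigr]d_n\le qd_n,$$

which completes the induction.

Since $\|x_{n+1}-x_n\|\le r(1-q)q^n$, the sequence $x_n$ converges to some $x^*\in\bar U(x_0,r)\subset U(x_0,\tau)$. Also $y_n\to x^*$ and $\|F(y_n)\|\le\frac L2d_n^2\to0$. Hence $F(x^*)=0$.

Finally, $L\beta\tau\le(1-1/p)/(1-f(a)g(a))<1$, so $x^*$ lies in the stated uniqueness set. If $y^*$ is any solution in that set, then (2.1) with $w=x_0$ gives

$$\|y^*-x^*\|\le\beta\|F'(x_0)(y^*-x^*)\|\le\frac{L\beta}{2}\bigl(\|x^*-x_0\|+\|y^*-x_0\|\bigr)\|y^*-x^*\|.$$

The coefficient of $\|y^*-x^*\|$ on the right is less than $1$, so $y^*=x^*$. □

**Remark 2.** Summing the steps gives the error bound $\|x^*-x_n\|\le rq^n$. This is smaller than the bound $\tau(f(a)g(a))^n$ that results from [3, (2.10)].

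**Remark 3.** In [3] the perturbation enters the residual as $F'(y_n)z_n$ and is estimated using a bound $\|F'\|\le c$. This produces the coefficient $\frac12(L+bc\|J_n\|)$. The constant $\gamma$ of [3], recalled below, dominates this coefficient for $n=0$. However, the bound on $\|J_n\|$ grows with $n$, and the general induction step is not written out there. With (2.9) the coefficient never arises.

## 3. Special cases and applications

We first recall the printed statement of [3, Theorem 1], writing $\varepsilon$ and $\tau_0$ for its $\eta$ and $\tau$. It assumes (2.3), (2.4), $\|J_0\|\le\beta$, $\|F(x_0)\|\le\varepsilon$ and $\|F'\|\le c$ on $D$. Its constants are

$$\gamma=\max\Bigl\{b,\ L\beta,\ \frac{L+bc\beta}{2},\ \frac b2\sqrt{\frac{L}{L+bc\beta}}\Bigr\},\qquad a_0=\beta^2\gamma\varepsilon,\qquad \tau_0=\frac{\varepsilon(1+a_0/2)}{1-f(a_0)g(a_0)}. \tag{3.1}$$

Implicitly $a_0>0$, since $\varepsilon=0$ makes the ball $U(x_0,\tau_0)$ empty and $b=L=0$ leaves $\gamma$ undefined. If $a_0<\tau_2$ and $U(x_0,\tau_0)\subseteq D$, the statement asserts that the iterates stay in $U(x_0,\tau_0)$ and converge to a solution in $\bar U(x_0,\tau_0)$. It also asserts uniqueness in $U(x_0,\frac2{L\beta}-\tau_0)\cap D$ when that radius is positive.

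**Corollary 4.** *Assume (2.3), (2.4), $\|J_0\|\le\beta$ and $0<a_0<\tau_2$, with the constants (3.1). In each of the following cases the conclusions of Theorem 1 hold with the indicated radius $\tau$, provided $U(x_0,\tau)\subseteq D$.*

*(i) $\beta=1$, $\|F(x_0)\|\le\varepsilon$ and $\tau=\tau_0$.*

*(ii) $\beta\ge1$, $\|J_0F(x_0)\|\le\varepsilon$ and $\tau=\tau_0$.*

*(iii) $\gamma\ge L$, $\|F(x_0)\|\le\varepsilon$ and $\tau=\beta\tau_0$.*

*Case (iii) also holds if the entry $L\beta$ in $\gamma$ is replaced by $L$, and then $\gamma\ge L$ is automatic for every $\beta>0$.*

*Proof.* In all cases $\gamma\ge\max\{b,L\}$. Apply Theorem 1 with $a=a_0$, taking $\eta=\varepsilon$ in (i) and (ii), and $\eta=\beta\varepsilon$ in (iii). □

Case (i) is the printed theorem for $\beta=1$. Every problem can be normalized in this way: replacing $F$ by $\beta F$ leaves the iterates unchanged and turns $(\beta,\varepsilon,L,b,c)$ into $(1,\beta\varepsilon,\beta L,\beta b,\beta c)$, from which $a_0$ and $\tau_0$ are then computed. Case (ii) is the form applied in the example of [3].

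Case (iii) covers every $\beta$ after two corrections: the radius is multiplied by $\beta$, and $L\beta$ is replaced by $L$ in $\gamma$. The next two examples show that neither correction can be omitted. In both, $X=Y=\mathbb R$, $x_0=0$, $z_n=0$ and $b=0$.

**Example 5.** *The printed radius can be too small.* Let $F(x)=x/2-1$ on $D=\mathbb R$, with $\beta=2$, $\varepsilon=1$, $c=1/2$ and $L=1/80$. Then $\gamma=1/40$, $a_0=1/10$ and $\tau_0<1.19$. All the printed hypotheses hold, but the only solution is $x^*=2$. Replacing $L\beta$ by $L$ in $\gamma$ only decreases $\tau_0$.

**Example 6.** *If $\gamma<L$, there may be no solution.* Let $F(x)=\frac12\bigl((x+2)^2+1\bigr)$ on $D=(-7,7)$, with $\beta=1/2$, $\varepsilon=5/2$, $c=9$ and $L=1$. Then $\gamma=1/2$, $a_0=5/16<\tau_2$ and $\beta\tau_0<\tau_0<6.25$. All the printed hypotheses hold, yet $F$ has no zero.

**Example 7.** We return to the Chandrasekhar equation treated in [3]. On $D=X=Y=C[0,1]$ with the maximum norm, let

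$$F(x)=1-x+\tfrac14\,x\,Kx,\qquad (Kx)(s)=\int_0^1\frac{s}{s+t}\,x(t)\,dt,$$

where $(Kx)(0)=0$, and take $x_0=1$. We have $\|K\|=\ln2$ and $F'(x)h=-h+\frac14(hKx+xKh)$. Thus (2.3) holds with $L=\frac12\ln2$, while $\|F'(x_0)+I\|\le L$ and $\|F(x_0)\|=L/2$. We may therefore take

$$\beta=\frac1{1-L}\approx1.5304,\qquad \eta=\frac{\beta L}{2}\approx0.2652,\qquad a=L\beta\eta\approx0.1407.$$

Theorem 1 applies to all perturbations satisfying (2.4) with $b\le L$. These include the choice $z_n=\frac1{100}F''(x_n)(y_n-x_n)^2$ of [3], for which $b=L/50$. We obtain $\tau<0.35$ and uniqueness in $U(x_0,3.42)$. The corresponding radii reported in [3] are about $0.76$ and $3.01$.

## Conclusion

With its constants consistently normalized, the theorem of Argyros and Uko follows from identity (2.9) and the single induction (2.7). The proof uses only the Banach lemma and the first-order Taylor estimate, and it requires no bound on $F'$ beyond the Lipschitz condition.
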